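# How Much Path Overlap Can the Cross-Nested Logit Model Correct? An Equilibrium Bound and a Nesting Rule for Long Trips

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cross-nested logit (CNL) model is used in traffic assignment to correct the bias of the multinomial logit (MNL) model toward overlapping paths. In this paper, we ask how large the correction can be. For monotone link costs, the CNL equilibrium with dispersion $\theta$ and nesting coefficient $\mu\in(0,1)$ lies within an average Kullback–Leibler divergence $(1/\mu-1)\ln W$ of the MNL equilibrium with dispersion $\theta/\mu$. Here $W$ is at most the number of nests, and the constant is sharp. Hence, when $\mu$ is fixed and all paths of an acyclic subnetwork are available, a fixed correction per junction requires exponentially many nests in the number of junctions per trip. The usual model has only one nest per link. We then show that, among length-based rules whose nests are sets of links, exactly one family is unaffected by link splitting and treats subnetworks in series separately. On acyclic networks it can be loaded in cubic time without path enumeration. A multi-level version reproduces, within absolute constants, the probit square-root law for the mean absolute difference between the perception errors of two paths.

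**Keywords:** transportation; stochastic user equilibrium; cross-nested logit; path overlapping; stochastic network loading

## 1. Introduction

The stochastic user equilibrium (SUE) model assigns travel demand to a congested network when travelers perceive costs with error (Daganzo and Sheffi, 1977). The probit model attaches these errors to links, so it handles path overlap wherever it occurs, but it has no closed form. The multinomial logit (MNL) model has a closed form and a fast loading procedure (Dial, 1971), but it overloads overlapping paths. The cross-nested logit (CNL) model with one nest per link is a standard compromise (Vovsha and Bekhor, 1998; Prashker and Bekhor, 1999).

Du et al. (2021) solved both logit equilibria with the Barzilai–Borwein step size. On the Winnipeg network, a CNL iteration cost about 40 times as much as an MNL iteration. They compared the two solutions at the same dispersion $\theta=0.1$, with nesting coefficient $\mu=0.5$. More than half of the path flows differed by over 10%, which they attributed to the treatment of overlap. This comparison raises a question: how much of the CNL equilibrium could have been obtained from the cheaper model simply by changing its dispersion?

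It is well known that the choice *within* a nest is a logit choice with dispersion $\theta/\mu$. The closest studies of the full model concern its correlations and its behavior on test networks. Marzano and Papola (2008) examined the covariances that the CNL model can represent. Tinessa et al. (2021) compared the probabilities and correlations of closed-form path choice models. Smits et al. (2018) examined how such models react to simple network changes, and proposed models based on the non-overlapping parts of explicitly listed paths. We know of no general bound on the distance between the CNL and MNL equilibria.

Other models capture overlap without path enumeration. The nested recursive logit model (Mai et al., 2015) and the network generalized extreme value (GEV) model (Papola and Marzano, 2013; Oyama et al., 2022) nest the choices in their order of travel, with scale parameters attached to links or nodes. The perturbed utility model of Fosgerau et al. (2022) has the two invariance properties that we use below, but its flows are defined by a convex program instead of a closed form.

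This paper gives three results. First, for monotone link costs, every CNL equilibrium is close to the MNL equilibrium with dispersion $\theta/\mu$. The bound is logarithmic in the number of nests and does not involve the number of paths or the level of congestion. Second, among length-based rules whose nests are sets of links, two invariance properties of the probit model determine the CNL inclusion coefficients up to one parameter. The resulting model has exponentially many nests, yet it can be loaded on an acyclic network with a few matrix operations. Third, repeating this nesting at logarithmically many length scales gives a closed-form random utility model in which the mean absolute difference between the errors of two paths is, within absolute constants, proportional to the square root of their unshared length.

Section 2 recalls the two models, and Section 3 bounds the distance between their equilibria. Section 4 derives the new inclusion coefficients and the loading procedure. Section 5 gives two exactly solvable examples, Section 6 treats the multi-level model, and Section 7 concludes.

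## 2. Two Logit-based SUE Models

### 2.1. MNL SUE model

Consider a directed network with node set $N$ and link set $A$. Link $a$ has length $L_a>0$. Each origin-destination (O-D) pair $w$ has demand $q_w>0$ and a finite nonempty set $K_w$ of simple paths. The link cost vector $\mathbf t(\mathbf x)$ is continuous and monotone in the link flows:

$$(\mathbf t(\mathbf x)-\mathbf t(\mathbf x'))^{\mathrm T}(\mathbf x-\mathbf x')\ge 0. \tag{1}$$

Separable nondecreasing costs are a special case. Path $k$ has cost $c_k=\sum_{a\in k}t_a$ and length $L_k=\sum_{a\in k}L_a$. We omit $w$ when a single O-D pair is considered.

Throughout, $\theta>0$, $0<\mu<1$ and $y_k=e^{-\theta c_k}$. The MNL model *with dispersion $\theta/\mu$* has the probabilities

$$Q_k=y_k^{1/\mu}\Big/\sum_{l\in K}y_l^{1/\mu}. \tag{2}$$

A flow pattern is an SUE of a choice model if each path flow equals the demand times the choice probability at the resulting costs. For the models considered here, an SUE exists by Brouwer's theorem.

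### 2.2. CNL SUE model

A CNL model has finitely many nests $m$ and inclusion coefficients $\alpha_{mk}\ge0$ with $\sum_m\alpha_{mk}=1$. Nests containing no path are discarded. Define

$$G_m=\Big(\sum_k(\alpha_{mk}y_k)^{1/\mu}\Big)^{\mu},\qquad G=\sum_mG_m. \tag{3}$$

The marginal, conditional and path probabilities are

$$P(m)=\frac{G_m}{G},\qquad P(k|m)=\Big(\frac{\alpha_{mk}y_k}{G_m}\Big)^{1/\mu},\qquad P_k=\sum_mP(m)P(k|m)=\frac{\partial\ln G}{\partial\ln y_k}. \tag{4}$$

Thus link $a$ is used with probability $-\theta^{-1}\partial\ln G/\partial t_a$. In the *link-nested* model used by Du et al. (2021), the nests are the links, and $\alpha_{ak}=L_a/L_k$ for $a\in k$.

We call

$$W=\sum_m\max_{k\in K}\alpha_{mk} \tag{5}$$

the *width* of the nesting. It lies between 1 and the number of nests. In the link-nested model, it is also at most the total length of the links used by the paths in $K$, divided by the shortest path length. In information theory, $\ln W$ is known as the maximal leakage of the channel from $k$ to $m$ (Issa et al., 2020).

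## 3. Distance between the CNL and MNL Equilibria

### 3.1. Path and link flows

Let $H(\mathbf p)=-\sum_kp_k\ln p_k$ and $\mathrm{KL}(\mathbf p\|\mathbf p')=\sum_kp_k\ln(p_k/p'_k)$. We first compare the two models at arbitrary costs.

**Proposition 1.** *Let $\mathbf P$ be the CNL probabilities at path costs $\mathbf c$, and let $\mathbf Q$ be the probabilities (2) at path costs $\mathbf c'$. Then*

$$\mu\,\mathrm{KL}(\mathbf P\|\mathbf Q)+\theta(\mathbf c-\mathbf c')^{\mathrm T}(\mathbf P-\mathbf Q)\le(1-\mu)\ln W. \tag{6}$$

**Proof.** Let $\pi$ be any distribution on the pairs $(m,k)$ with $\alpha_{mk}>0$, and let $\mathbf p$ be its path marginal. Consider the entropy term of the program of Prashker and Bekhor (1999),

$$\Omega(\pi)=\sum_{m,k}\pi(m,k)\,[\ln\alpha_{mk}-\ln\pi(m)-\mu\ln\pi(k|m)].$$

By Eq. (4), $\ln\alpha_{mk}-\theta c_k=\ln G+\ln P(m)+\mu\ln P(k|m)$. Hence

$$\Omega(\pi)-\theta\mathbf c^{\mathrm T}\mathbf p=\ln G-\sum_m\pi(m)\ln\frac{\pi(m)}{P(m)}-\mu\sum_{m,k}\pi(m,k)\ln\frac{\pi(k|m)}{P(k|m)}\le\ln G, \tag{7}$$

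with equality for $\pi(m,k)=P(m)P(k|m)$. Bayes' rule also gives

$$\Omega(\pi)-\mu H(\mathbf p)=\mu\sum_{m,k}\pi(m,k)\ln\frac{\alpha_{mk}}{\pi(m|k)}+(1-\mu)\sum_{m,k}\pi(m,k)\ln\frac{\alpha_{mk}}{\pi(m)}. \tag{8}$$

The first sum in Eq. (8) is nonpositive because $\sum_m\alpha_{mk}=1$. The second is at most $\sum_m\pi(m)\ln(\max_k\alpha_{mk}/\pi(m))$, which is at most $\ln W$ by Jensen's inequality.

For the particular choice $\pi(m,k)=\alpha_{mk}Q_k$, the first sum is zero. The second is then the mutual information of $m$ and $k$, so it is nonnegative. Applying Eq. (7) to this choice and to the maximizer, we obtain

$$\mu H(\mathbf Q)-\theta\mathbf c^{\mathrm T}\mathbf Q\le\ln G\le\mu H(\mathbf P)-\theta\mathbf c^{\mathrm T}\mathbf P+(1-\mu)\ln W.$$

Finally, $\mu\ln Q_k+\theta c'_k$ does not depend on $k$, so

$$\mu\,\mathrm{KL}(\mathbf P\|\mathbf Q)=\mu H(\mathbf Q)-\mu H(\mathbf P)+\theta\mathbf c'^{\mathrm T}(\mathbf P-\mathbf Q).$$

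The last two displays give inequality (6). ∎

At equilibrium, the cost terms in (6) add up to a nonnegative quantity.

**Proposition 2.** *Let $(\mathbf P^w,\mathbf x^C)$ be the path probabilities and link flows of a CNL SUE with parameters $(\theta,\mu)$. Let $(\mathbf Q^w,\mathbf x^M)$ be those of an MNL SUE with dispersion $\theta/\mu$. Then*

$$\sum_wq_w\mathrm{KL}(\mathbf P^w\|\mathbf Q^w)+\frac{\theta}{\mu}\big(\mathbf t(\mathbf x^C)-\mathbf t(\mathbf x^M)\big)^{\mathrm T}(\mathbf x^C-\mathbf x^M)\le\frac{1-\mu}{\mu}\sum_wq_w\ln W_w. \tag{9}$$

*Both terms on the left are nonnegative. For every $\mu$, the factor $(1-\mu)/\mu$ is the smallest possible, even for the link-nested model with constant costs.*

**Proof.** Apply Proposition 1 to each O-D pair at the two equilibrium cost vectors, multiply by $q_w/\mu$, and sum. Since path costs are additive, the cost terms sum to the second term of (9), which is nonnegative by (1).

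For sharpness, take $n\ge3$ parallel links, so that $W=n$ and $P_k=y_k/\sum_ly_l$. Put $\lambda=\ln n$, and choose the costs so that $y_1=1$ and $y_k=\lambda/(n-1)$ for $k\ge2$. Then $Q_k\le y_k^{1/\mu}$, and therefore

$$\mathrm{KL}(\mathbf P\|\mathbf Q)\ge\frac{1-\mu}{\mu}\,\frac{\lambda}{1+\lambda}\ln\frac{n-1}{\lambda}-\ln(1+\lambda).$$

The right-hand side divided by $\ln n$ tends to $(1-\mu)/\mu$. ∎

**Remark 1:** If the link costs are strongly monotone with modulus $\beta$, inequality (9) gives

$$\|\mathbf x^C-\mathbf x^M\|^2\le\frac{1-\mu}{\theta\beta}\sum_wq_w\ln W_w .$$

This bound stays finite as $\mu\to0$.

### 3.2. Flow splits at junctions

The allowance in (9) is shared by all the decisions made during a trip. To make this precise, suppose that $K_w$ consists of all the paths of an acyclic subnetwork, as in Dial's method. Discard the links that lie on none of these paths. A *junction* is a node with at least two outgoing links in this subnetwork.

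Let $v_i^w$ be the probability that a CNL trip of pair $w$ visits junction $i$. Let $\mathbf s_i^{C,w}$ and $\mathbf s_i^{M,w}$ be the proportions in which the flow of pair $w$ leaves $i$ in the two equilibria. Their total variation distance is $d_i^w=\frac12\|\mathbf s_i^{C,w}-\mathbf s_i^{M,w}\|_1$. Assuming that some junction exists, define

$$\bar n=\frac{\sum_{w,i}q_wv_i^w}{\sum_wq_w},\qquad\delta^2=\frac{\sum_{w,i}q_wv_i^w(d_i^w)^2}{\sum_{w,i}q_wv_i^w}.$$

Thus $\bar n$ is the mean number of junctions per trip, and $\delta$ is the root-mean-square correction per junction visited.

**Proposition 3.** *For these path sets and the equilibria of Proposition 2, let $W=\max_wW_w$. Then*

$$\delta^2\le\frac{1-\mu}{2\mu}\cdot\frac{\ln W}{\bar n}. \tag{10}$$

*In particular, some O-D pair must have at least $\exp\big(2\mu\delta^2\bar n/(1-\mu)\big)$ nests.*

**Proof.** Fix an O-D pair. We use the Markov property of logit loading (Akamatsu, 1996). Let $z_i$ be the total MNL weight of the paths from $i$ to the destination. The MNL proportion on link $a=(i,j)$ is $e^{-\theta t_a/\mu}z_j/z_i$. Hence $Q_k$ is the product of the MNL proportions along $k$.

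Let $\tilde P_k$ be the product of the CNL proportions along $k$. This is a probability distribution on $K$, and

$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})+\sum_kP_k\ln\frac{\tilde P_k}{Q_k}\ge\sum_iv_i\,\mathrm{KL}(\mathbf s_i^C\|\mathbf s_i^M)\ge2\sum_iv_id_i^2.$$

The last step is Pinsker's inequality. Multiplying by $q_w$, summing and using (9) gives (10). The final statement follows because $W_w$ is at most the number of nests. ∎

For the link-nested model, $W\le|A|$. With $\mu$ fixed, its correction per junction therefore vanishes along any sequence of networks in which $\bar n$ grows faster than $\ln|A|$. The model may still change a few splits substantially, such as a choice between two corridors. On average, however, it splits the flow like an MNL model with dispersion $\theta/\mu$. Recalibrating the inclusion coefficients cannot prevent this.

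## 4. A CNL Model for Long Trips

By Proposition 3, a CNL model with fixed $\mu$ needs exponentially many nests to keep its correction along a long trip. We therefore take *sets* of links as nests. We first determine the inclusion coefficients and then show how to load the network.

### 4.1. The inclusion rule

An *inclusion rule* assigns to each finite sequence of lengths $(L_1,\dots,L_n)$ a probability distribution $(\gamma_I)$ on the subsets $I\subseteq\{1,\dots,n\}$. A path with these link lengths belongs, with coefficient $\gamma_I$, to the nest formed by its links in the positions $I$. The link-nested model is the rule $\gamma_{\{i\}}=L_i/\sum_jL_j$.

Consider the following properties of a choice model at fixed costs.

**Property 1 (link splitting).** *Path probabilities do not change when a link is replaced by two consecutive links with the same total length and cost.*

**Property 2 (series composition).** *Suppose that two-terminal acyclic networks, called blocks, are joined in series and all paths are available. Then each link is used with the same probability as when its block stands alone.*

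The probit model with independent link errors, whose variances are proportional to length, has both properties. The link-nested model fails the second (see Section 5).

**Proposition 4.** *Fix $\theta>0$ and $0<\mu<1$. The CNL model of an inclusion rule has Properties 1 and 2 for all networks and costs if and only if, for some $\rho\in[0,\infty]$,*

$$\alpha_{mk}=\prod_{a\in m}(1-e^{-\rho L_a})\prod_{a\in k\setminus m}e^{-\rho L_a}\quad\text{for }m\subseteq k, \tag{11}$$

*and $\alpha_{mk}=0$ otherwise.*

**Proof.** Assume Eq. (11), and split a link $a$. Nests without $a$ keep their coefficients. A nest with $a$ becomes three nests, containing the first part, the second part, or both. Their coefficient vectors are multiples of the original vector, and the multipliers sum to one. Since $G_m$ is homogeneous of degree one in this vector, $G$ is unchanged as a function of $\mathbf y$. This gives Property 1.

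In a series network, a path or a nest is a tuple with one entry per block. Both $\alpha_{mk}$ and $y_k$ are products over the blocks, and hence so are $G_m$ and $G$. Differentiating $\ln G$ gives Property 2.

Conversely, assume both properties. Let $h(L)$ be the coefficient of the empty nest for a path with one link of length $L$. Join $n$ blocks in series, where block $i$ has two parallel links of length $L_i$ whose weights $e^{-\theta t_a}$ are $1$ and $\eta_i\in(0,1)$. All paths have the same sequence of lengths. Summing Eq. (3) over the nests in each set of positions gives

$$G=\varphi(\mathbf z)\prod_i(1+\eta_i),\qquad\varphi(\mathbf z)=\sum_I\gamma_I\prod_{i\notin I}z_i,\qquad z_i=\frac{(1+\eta_i^{1/\mu})^\mu}{1+\eta_i}.$$

For block $i$ alone, $\varphi$ is replaced by $\varphi_i(z_i)=1-h(L_i)+h(L_i)z_i$.

By Property 2, $\ln\varphi-\sum_i\ln\varphi_i$ has zero gradient in $\boldsymbol\eta$. It tends to zero as $\boldsymbol\eta\to\mathbf0$, so it vanishes. Since $\mu<1$, each $z_i$ ranges over a nondegenerate interval, and $\varphi=\prod_i\varphi_i$ as polynomials. Comparing coefficients,

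$$\gamma_I=\prod_{i\in I}(1-h(L_i))\prod_{i\notin I}h(L_i).$$

Now take one such block, of length $L+L'$. It has $G=(1+\eta)(1-h+hz)$ with $h=h(L+L')$. Split both links into parts of lengths $L$ and $L'$. Every nest other than the empty set contains only one path, so $G$ has the same form with $h=h(L)h(L')$. By Property 1, the ratio of the two expressions is constant in $\eta$, and it tends to one as $\eta\to0$. Hence

$$h(L+L')=h(L)h(L').$$

Since $0\le h\le1$, the function $h$ is nonincreasing. The monotone solutions of this Cauchy equation with values in $[0,1]$ are $h(L)=e^{-\rho L}$, where $\rho=\infty$ stands for $h\equiv0$. ∎

We call Eq. (11) the *Poisson-nested* model. Marks fall along a path at rate $\rho$ per unit length, and the nest records the marked links. Two paths can share a nest only if no mark falls where they differ. The endpoints $\rho=0$ and $\rho=\infty$ give the MNL models with dispersions $\theta/\mu$ and $\theta$, respectively.

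### 4.2. Implementation of the network loading

Let the network be acyclic, with all paths available to each O-D pair $(r,s)$. O-D pairs that use different acyclic subnetworks can be loaded separately. Define

$$u_a=e^{-(\theta t_a+\rho L_a)/\mu},\qquad b_a=(1-e^{-\rho L_a})e^{-\theta t_a}.$$

Let $\mathbf U$ and $\mathbf B$ be the node-by-node matrices whose $(i,j)$ entries sum these weights over the links from $i$ to $j$.

**Algorithm.** Poisson-nested network loading

*Step 1: Forward pass.* Compute

$$\mathbf Z=(\mathbf I-\mathbf U)^{-1},\qquad V_{ij}=Z_{ij}^{\mu},\qquad\mathbf Y=(\mathbf V^{-1}-\mathbf B)^{-1}. \tag{12}$$

*Step 2: Backward pass.* Set $R_{rs}=q_{rs}/Y_{rs}$ for the O-D pairs, and $R_{rs}=0$ elsewhere. Compute $\mathbf C=(\mathbf I+\mathbf{YB})^{\mathrm T}\mathbf R(\mathbf I+\mathbf{BY})^{\mathrm T}$. Set $T_{ij}=C_{ij}Z_{ij}^{\mu-1}$ if $Z_{ij}>0$, and $T_{ij}=0$ otherwise.

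*Step 3: Link flows.* For each link $a=(i,j)$, set

$$x_a=b_a(\mathbf Y^{\mathrm T}\mathbf R\mathbf Y^{\mathrm T})_{ij}+u_a(\mathbf Z^{\mathrm T}\mathbf T\mathbf Z^{\mathrm T})_{ij}. \tag{13}$$

**Proposition 5.** *Let $0<\rho<\infty$, and let all paths of an acyclic network be available. Then $Y_{rs}$ equals $G$ for the pair $(r,s)$, and Eq. (13) gives the exact Poisson-nested link flows. The algorithm uses $O(|N|^3+|A|)$ arithmetic operations, exponentials and powers.*

**Proof.** In a topological order, $\mathbf U$ and $\mathbf B$ are strictly upper triangular and $\mathbf V$ is unit upper triangular. Hence the inverses exist, and $Z_{ij}$ is the sum of $\prod_au_a$ over the paths from $i$ to $j$.

List the links of a nest $m$ in their order of travel as $(i_1,j_1),\dots,(i_p,j_p)$. A path containing them is obtained by filling each gap with an arbitrary path. Since $\alpha_{mk}y_k=\prod_{a\in m}b_a\prod_{a\in k\setminus m}u_a^\mu$, we have

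$$G_m=V_{ri_1}V_{j_1i_2}\cdots V_{j_ps}\prod_{a\in m}b_a.$$

Summing over the nests gives the $(r,s)$ entry of $\mathbf V+\mathbf{VBV}+\mathbf{VBVBV}+\cdots=\mathbf Y$.

The flow on link $a$ is $-\theta^{-1}\partial\Phi/\partial t_a$, where $\Phi=\sum_{rs}q_{rs}\ln Y_{rs}$. Differentiating Eq. (12) gives

$$d\mathbf Y=\mathbf Y\,d\mathbf B\,\mathbf Y+(\mathbf I+\mathbf{YB})\,d\mathbf V\,(\mathbf I+\mathbf{BY}),\qquad d\mathbf Z=\mathbf Z\,d\mathbf U\,\mathbf Z.$$

Also, $dV_{ij}=\mu Z_{ij}^{\mu-1}dZ_{ij}$ when $Z_{ij}>0$, and the other entries of $\mathbf V$ vanish identically. With the entrywise inner product, it follows that

$$d\Phi=\langle\mathbf R,d\mathbf Y\rangle=\langle\mathbf Y^{\mathrm T}\mathbf R\mathbf Y^{\mathrm T},d\mathbf B\rangle+\mu\langle\mathbf Z^{\mathrm T}\mathbf T\mathbf Z^{\mathrm T},d\mathbf U\rangle.$$

Substituting $db_a=-\theta b_a\,dt_a$ and $du_a=-(\theta/\mu)u_a\,dt_a$ yields Eq. (13). Only a fixed number of matrix products and inversions is needed. ∎

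**Remark 2:** The Poisson-nested model is an ordinary CNL model, so it is consistent with random utility maximization. The algorithm can serve as the loading step of a link-based SUE method, such as the one in Section 6.1 of Du et al. (2021). We make no claim about the convergence of a particular step size.

## 5. Numerical Results

We consider two uncongested networks, each made of $n$ identical blocks in series. All values are computed from closed forms, with $\mu=0.5$.

### 5.1. Loss of the overlap correction

Each block offers a bypass of length 1, or a link of length $1-\ell$ followed by one of two parallel links of length $\ell$. Costs equal lengths. For small $\ell$, the last two routes are nearly identical, so the bypass should carry nearly half of the flow. The probit share is the bivariate normal orthant probability $\frac12-\frac1{2\pi}\arccos(1-\ell/2)$. The MNL share is $1/3$.

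In the link-nested model, the chosen nest lies in a given block with probability $1/n$. In that case the block behaves as if it stood alone. Otherwise its three routes are equally likely. The bypass share is therefore

$$\frac13+\frac1n\left(\frac1{1+(1-\ell)2^\mu+2\ell}-\frac13\right).$$

The correction is at most $1/(6n)$, however small $\mu$ is. In the Poisson-nested model, the share for every $n$ is

$$\frac{1-e^{-\rho}+3^{\mu-1}e^{-\rho}}{1-e^{-\rho}+3^\mu e^{-\rho}+2^\mu(e^{-\rho\ell}-e^{-\rho})+2(1-e^{-\rho\ell})}.$$

**TABLE 1** Bypass share in each block for $\ell=0.05$

| Model | $n=1$ | $n=5$ | $n=20$ | $n=100$ |
|---|---|---|---|---|
| MNL | 0.333 | 0.333 | 0.333 | 0.333 |
| Link-nested | 0.409 | 0.349 | 0.337 | 0.334 |
| Poisson-nested, $\rho=3$ | 0.398 | 0.398 | 0.398 | 0.398 |
| Probit | 0.464 | 0.464 | 0.464 | 0.464 |

### 5.2. Comparison at equal dispersion

Now let each block have two parallel links of unit length, whose costs differ by $(\ln2)/\theta$. Every path has the same pattern of overlap with the other paths. The MNL share of the cheaper link is $2/3$ with dispersion $\theta$, and $4/5$ with dispersion $\theta/\mu$.

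The argument of Section 5.1 gives the link-nested share $4/5-2/(15n)$, which is 0.793 for $n=20$. A comparison at equal $\theta$ thus shows a large difference between the CNL and MNL models. Changing the MNL dispersion removes 95% of it.

For the Winnipeg experiment of Du et al. (2021), this suggests an MNL baseline with dispersion 0.2 instead of 0.1. We have not repeated that experiment. Its path sets are small, so our bound does not decide how much of the reported difference would remain.

## 6. Extensions

The Poisson-nested model has one length scale, $1/\rho$. The probit model treats all scales alike. If $D_{kl}$ is the total length of the links on exactly one of the paths $k$ and $l$, their probit errors satisfy $\mathbb E|\varepsilon_k-\varepsilon_l|\propto\sqrt{D_{kl}}$. We now obtain this law, within constants, by repeating the nesting.

Fix $0<\rho<\infty$ and an integer $J\ge2$, and put $\rho_j=4^j\rho$ and $\theta_j=2^j\theta$. Let $\boldsymbol\alpha_m^{(j)}$ be the coefficient vector (11) at rate $\rho_j$. Starting from $G^{(J)}(\mathbf y)=\sum_ky_k$, define for $j=J-1,\dots,0$

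$$\Gamma_j(\mathbf y)=\sqrt{G^{(j+1)}(\mathbf y\circ\mathbf y)},\qquad G^{(j)}(\mathbf y)=\sum_m\Gamma_j(\boldsymbol\alpha_m^{(j)}\circ\mathbf y), \tag{14}$$

where $\circ$ is the entrywise product. The path probabilities are $P_k=\partial\ln G^{(0)}/\partial\ln y_k$ at $y_k=e^{-\theta c_k}$. This is a network GEV model in the sense of Daly and Bierlaire (2006), whose levels correspond to length scales.

**Proposition 6.** *The model (14) is a random utility model whose errors $\varepsilon_k$ have identical Gumbel marginals. On any network and path set, any two paths with $4^{1-J}\le\rho D_{kl}<1$ satisfy*

$$0.6\,\frac{\sqrt{\rho D_{kl}}}{\theta}\le\mathbb E|\varepsilon_k-\varepsilon_l|\le3.8\,\frac{\sqrt{\rho D_{kl}}}{\theta}. \tag{15}$$

**Proof.** We first show that $F_j(\boldsymbol\xi)=\exp(-G^{(j)}(e^{-\theta_j\boldsymbol\xi}))$ is a distribution function, using the standard positive stable construction (Cardell, 1997). For $j=J$, it describes independent Gumbel variables.

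Given a vector with law $F_{j+1}$, add $(\ln\zeta)/\theta_{j+1}$ to all its entries, where $\zeta>0$ is independent of it and $\mathbb Ee^{-s\zeta}=e^{-\sqrt s}$. The result has distribution function $\exp(-\Gamma_j(e^{-\theta_j\boldsymbol\xi}))$. Take an independent copy for each nest $m$, add $(\ln\alpha_{mk}^{(j)})/\theta_j$ to entry $k$, and maximize each entry over $m$. This gives $F_j$.

Let $\boldsymbol\varepsilon$ have law $F_0$. By McFadden (1978), maximizing $\varepsilon_k-c_k$ gives the stated probabilities.

Next, every $G^{(j)}$ and $\Gamma_j$ is nondecreasing, homogeneous of degree one and subadditive on the nonnegative orthant, and equals one at each unit vector. This follows by downward induction. For the subadditivity of $\Gamma_j$, note that it is homogeneous and that $\{\mathbf y\ge\mathbf0:G^{(j+1)}(\mathbf y\circ\mathbf y)\le1\}$ is convex.

Set all entries of $\mathbf y$ other than $y_k$ and $y_l$ to zero. Write $g_j=G^{(j)}(1,1)\in[1,2]$ and $S_j=(\ln g_j)/\theta_j$. The variables $\varepsilon_k$, $\varepsilon_l$ and $\max(\varepsilon_k,\varepsilon_l)$ are Gumbel with the same scale and with locations $0$, $0$ and $S_0$. Hence

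$$\mathbb E|\varepsilon_k-\varepsilon_l|=2S_0.$$

Let $D_1$ and $D_2$ be the lengths of $k\setminus l$ and $l\setminus k$, and put $D=D_1+D_2$ and $e_i=e^{-\rho_jD_i}$. In Eq. (14), the marks on shared links sum out by homogeneity. A mark on an unshared link leaves at most one of the two paths in the nest. Thus

$$g_j=(1-e_1)+(1-e_2)+\Gamma_j(e_1,e_2).$$

Subadditivity gives $g_j\ge\Gamma_j(1,1)=\sqrt{g_{j+1}}$. Monotonicity gives $g_j\le\rho_jD+\sqrt{g_{j+1}}\le(1+\rho_jD)\sqrt{g_{j+1}}$, and also $g_j\ge2-\min(e_1,e_2)$. Therefore

$$S_{j+1}\le S_j\le S_{j+1}+\frac{2^j\rho D}{\theta},\qquad\frac{\ln(2-e^{-\rho_jD/2})}{\theta_j}\le S_j\le\frac{\ln2}{\theta_j}. \tag{16}$$

Choose $j$ so that $\tau=2^j\sqrt{\rho D}$ lies in $[1,2)$. The hypothesis ensures that $1\le j\le J-1$. The function $\ln(2-e^{-\tau^2/2})$ is concave on $[1,2]$ and exceeds $0.3\tau$ at both endpoints. Hence

$$S_0\ge S_j\ge0.3\sqrt{\rho D}/\theta.$$

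Summing the increments in (16) gives

$$S_0\le S_{j-1}+\frac{2^{j-1}\rho D}{\theta}\le\Big(\frac{2\ln2}{\tau}+\frac\tau2\Big)\frac{\sqrt{\rho D}}\theta\le1.9\,\frac{\sqrt{\rho D}}\theta.$$

The last inequality holds because the expression in parentheses is convex and is below 1.9 at $\tau=1$ and $\tau=2$. ∎

If the unshared lengths of distinct paths lie in $[D_{\min},D_{\max}]$, the choices $\rho=1/(2D_{\max})$ and $J=1+\lceil\log_4(2D_{\max}/D_{\min})\rceil$ make (15) valid for every pair of paths. The additional levels preserve the invariance properties and the fast loading.

**Proposition 7.** *For fixed $(\theta,\rho,J)$, the model (14) has Properties 1 and 2. When all paths of an acyclic network are available, its link flows can be computed in $O(J(|N|^3+|A|))$ operations.*

**Proof.** The link-splitting argument of Proposition 4 uses only homogeneity, so it applies at each level. On a series network, multiplication by $\boldsymbol\alpha_m^{(j)}$ and entrywise squaring both preserve vectors that are products over the blocks. By downward induction, $G^{(j)}$ factorizes on such vectors. This gives Property 2.

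For the loading, define

$$u_a^{(0)}=e^{-\theta t_a},\qquad u_a^{(j+1)}=\big(e^{-\rho_jL_a}u_a^{(j)}\big)^2,\qquad b_a^{(j)}=(1-e^{-\rho_jL_a})u_a^{(j)}.$$

Let $Y_{rs}^{(j)}$ be the value of $G^{(j)}$ for the paths from $r$ to $s$ at $y_k=\prod_{a\in k}u_a^{(j)}$. It is one if $r=s$ and zero if there is no path. The paths containing a given nest form a series network of its links and the gaps between them. By the factorization just proved, the summation in Proposition 5 applies at each level:

$$\mathbf Y^{(J)}=(\mathbf I-\mathbf U^{(J)})^{-1},\qquad V_{rs}^{(j)}=\sqrt{Y_{rs}^{(j+1)}},\qquad\mathbf Y^{(j)}=\big((\mathbf V^{(j)})^{-1}-\mathbf B^{(j)}\big)^{-1}.$$

The link flows are $-1/\theta$ times the gradient of $\sum_{rs}q_{rs}\ln Y_{rs}^{(0)}$ in the link costs. The differentials in Proposition 5 give this gradient with one backward pass per level. ∎

On the network of Section 5.1, Eq. (14) with $\rho=1/4$ and $J=4$ gives the bypass share 0.441 for every $n$.

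**Remark 3:** The link-nested model cannot satisfy a law like (15) with absolute constants, even if $\theta$ and $\mu$ are tuned to the network. Take the network of Section 5.2 with $n$ a perfect square. Two paths that differ in a fraction $f$ of the blocks have

$$\mathbb E|\varepsilon_k-\varepsilon_l|=(2/\theta)\ln\big(2f+(1-f)2^\mu\big).$$

The logarithm lies between $(\ln2)(\mu+(1-\mu)f)$ and $\mu+(1-\mu)f$. The function $\psi(f)=(\mu+(1-\mu)f)/\sqrt f$ satisfies $\psi(n^{-1/2})\le n^{-1/4}(\psi(1/n)+\psi(1))$. Hence $\mathbb E|\varepsilon_k-\varepsilon_l|/\sqrt{D_{kl}}$ varies over the pairs of paths by a factor of at least $n^{1/4}/3$.

## 7. Concluding Remarks

For monotone link costs, we bounded the distance from a CNL equilibrium to the MNL equilibrium with dispersion $\theta/\mu$ in terms of the logarithm of the nesting width. This MNL equilibrium is therefore a natural baseline for measuring the effect of overlap. For fixed $\mu$ and full acyclic path sets, a fixed correction per junction requires exponentially many nests. The Poisson rule supplies them at polynomial cost, and its multi-level version follows the probit square-root law within absolute constants.

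These results have several limits. The equilibrium bound assumes a common nesting coefficient, and the fast loading requires all the paths of an acyclic network. The empty nest makes short disjoint paths correlated. Inequality (15) concerns mean absolute error differences, and does not assert that the choice probabilities approximate the probit ones. Future work should estimate the new models from observed routes and compare them with the recursive and perturbed utility models on real networks.
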